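\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor}
\usepackage[numbers,sort&compress,super]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\title{The cost of learning Pauli channels with a noisy quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent How much a noisy quantum memory helps a learner has been known only for particular noise models and encodings. Here we determine it, for Pauli channel learning, for every known finite-dimensional memory channel, assuming ideal operations between uses. Estimating all eigenvalues of an $n$-qubit Pauli channel to accuracy $\varepsilon\le1/6$ takes $2^n/(\varepsilon^2K)$ uses, up to a factor $O(n^3)$, where $\log_2K$ is the R\'enyi-2 coherent information of the memory with an $n$-qubit reference. The converse covers all adaptive protocols, including those that carry quantum data from one use to the next. Independent noise therefore leaves an exponential advantage if and only if this coherent information is positive for some block of memory cells. We deduce that the advantage survives certain Pauli noise with $\lambda_X^2+\lambda_Y^2+\lambda_Z^2<1$, beyond a recently proposed threshold. For stabilizer codes under Markovian Pauli noise, including depolarizing noise, we prove that the proposed threshold is exact.
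\end{abstract}

\section*{Introduction}

The eigenvalues of a Pauli channel are the standard description of noise in a quantum processor\cite{flammia}, and estimating them is one of the clearest cases in which a quantum memory changes the cost of an experiment\cite{cchl,huang}. With $n$ perfect memory qubits, $O(n/\varepsilon^2)$ uses of an $n$-qubit channel give all its eigenvalues to accuracy $\varepsilon$\cite{czsj}. Without memory, $\Omega(2^n/\varepsilon^2)$ uses are necessary\cite{cozhj,chengong}.

Much less is known when the memory is imperfect. Noisy Bell pairs retain an advantage in experiments\cite{seif}, whereas noise on the coupling to the unknown system degrades it\cite{cgk}. Weakly entangled probes can be enough\cite{kimoh}, but probes that satisfy the reduction criterion are not; Kang, Jeon and Oh, who proved this, asked for a property that is both necessary and sufficient\cite{kang}. Chen \emph{et al.}\cite{source} bounded the advantage by an exponentiated R\'enyi-2 coherent information $K$, for protocols that measure everything after each use. For Pauli noise with eigenvalues $\lambda_X,\lambda_Y,\lambda_Z$, they conjectured that no encoding gives an exponential advantage inside the sphere $\lambda_X^2+\lambda_Y^2+\lambda_Z^2=1$.

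Another version of that work\cite{loss} leaves the role of $K$ in doubt. It shows that such protocols are governed by a smaller quantity $K_{\rm c}$, which involves an optimization over measurements. It reports a three-qubit probe, found by T.~Newton, with $K>1$ inside the sphere, but shows that $K_{\rm c}\le1$ for any number of copies of this probe. It also proves that the advantage survives any heralded loss short of total, and restricts the conjecture to stabilizer codes. This leaves three questions: whether $K$ can be attained, whether carrying quantum data between uses helps, and whether any protocol gains an exponential advantage inside the sphere.

Here we answer these questions for eigenvalue estimation with $\varepsilon\le1/6$ and ideal operations between uses. For every finite-dimensional memory channel, the largest value of $K$ equals the advantage up to a factor polynomial in $n$, and carrying quantum data between uses does not change this. The resulting criterion resembles the one for positive quantum capacity\cite{devetak}, with the R\'enyi-2 coherent information in place of the von Neumann one. It yields an exponential advantage for some Pauli channels strictly inside the sphere. We also prove the stabilizer conjecture for all Markovian Pauli noise. We do not determine the threshold of depolarizing noise for unrestricted encodings.

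\section*{Results}

\subsection*{Learning with an arbitrary memory channel}

An unknown Pauli channel $\Lambda$ acts on a system $S$ of $n$ qubits, with $\Lambda(P)=f_PP$ for each Pauli string $P$. The learner must output estimates with $\max_P|\hat f_P-f_P|\le\varepsilon$, with probability at least $0.9$ for every $\Lambda$.

The memory is a known channel $\mathcal M$ from a register $A$ to a register $B$, both of finite but arbitrary dimension. Before each use the learner holds a state of $SA$, which we call the probe, and a classical record of any size. The use applies $\Lambda\otimes\mathcal M$. The learner then applies any noiseless quantum instrument from $SB$ to $SA$, chosen according to the record. It may correct errors, feed the output of $\Lambda$ back into $\Lambda$, and keep quantum data for the whole experiment. The only constraint is that quantum data outside $S$ pass through $\mathcal M$ during each use. Let $N_\varepsilon(n,\mathcal M)$ be the smallest number of uses with which such a protocol succeeds.

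For a state $\rho$ of $SB$ with marginal $\rho_B$, and for the memory channel, define
\begin{equation}\label{eq:K}
K(\rho)=\tr\Bigl[\bigl(\rho\,(I\otimes\rho_B^{-1/2})\bigr)^2\Bigr]=2^{-\widetilde H_2^\downarrow(S|B)_\rho},\qquad
K_n(\mathcal M)=\sup_{\sigma_{SA}}K\bigl((\mathrm{id}\otimes\mathcal M)(\sigma)\bigr),
\end{equation}
where $\widetilde H_2^\downarrow$ is the sandwiched R\'enyi-2 conditional entropy\cite{mueller,wwy} and inverses are taken on the support. Thus $\log_2K_n$ is the R\'enyi-2 coherent information of $\mathcal M$ with a reference of $n$ qubits, and $1\le K_n\le2^n$. The value of $K$ for a probe always means its value after the memory noise.

\subsection*{One number fixes the cost}

\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that, for every $n\ge1$, every finite-dimensional memory channel $\mathcal M$ and every $0<\varepsilon\le1/6$,
\begin{equation}\label{eq:main}
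\frac1{11}\,\frac{2^n}{\varepsilon^2K_n(\mathcal M)}\ \le\ N_\varepsilon(n,\mathcal M)\ \le\ c\,n^3\,\frac{2^n}{\varepsilon^2K_n(\mathcal M)}.
\end{equation}
The upper bound is achieved by a non-adaptive protocol that measures everything after each use.
\end{theorem}

The size of the memory does not enter, and its noise may be non-unital or correlated between cells. Up to polynomial factors, any memory is worth $\log_2K_n$ perfect qubits in this task.

\emph{Achievability.} The quantity $K$ sums the information about $4^n$ incompatible parameters, and no single measurement on a given probe need extract it. We therefore change the probe. Before the use, the learner applies a random Clifford operation to the system and measures all but $\log_2L$ of its qubits. After the use, a filter on the memory accepts the round with some small probability $w$. In accepted rounds the Pauli error on the remaining qubits is decoded with constant probability. We show that $L$ and the filter can be chosen so that $Lw=\Omega(K/n^2)$. Random subspaces\cite{hhwy} and decoders built from binary tests\cite{hn,canwilde} are familiar from channel coding. Here they are applied to a rare accepted event, which is why the memory may have zero quantum capacity.

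\emph{Converse.} For protocols that carry quantum data, Chen and Gong obtained $\Omega(2^{(n-k)/3})$ with $k$ perfect memory qubits\cite{chengong}, and Kang \emph{et al.} obtained $\Omega(2^{n/2})$ in related coherent models under the reduction criterion\cite{kang}. To avoid such losses in the exponent, we write the two channels to be distinguished as mixtures with a common component, in the spirit of the classical simulation method of metrology\cite{dkg}. The relative entropy between the learner's two possible states then grows by at most $18\varepsilon^2K_n/2^n$ per use, on average over a hidden Pauli string (Methods).

\subsection*{The threshold for independent noise}

Let the memory consist of $m$ cells, each subject to the same finite-dimensional channel $\mathcal N$, and let the learner choose $m$. Following Chen \emph{et al.}, we speak of an exponential advantage if the memory reduces the number of uses by a factor $2^{\Omega(n)}$. Put
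\begin{equation}
\gamma(\mathcal N)=\sup_{n,m\ge1}\frac1n\log_2K_n(\mathcal N^{\otimes m})\in[0,1].
\end{equation}

\begin{corollary}\label{cor:threshold}
For fixed $0<\varepsilon\le1/6$,
\begin{equation}\label{eq:exponent}
\min_mN_\varepsilon(n,\mathcal N^{\otimes m})=2^{(1-\gamma(\mathcal N))\,n+o(n)} .
\end{equation}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] Every probe on any number of cells has $K\le1$. Then every protocol needs at least $2^n/(11\varepsilon^2)$ uses, however large its memory.
\item[(ii)] Some probe on finitely many cells has $K>1$. Then $O(n)$ cells give an exponential advantage.
\end{enumerate}
\end{corollary}

Since $O(n2^n/\varepsilon^2)$ uses suffice without memory, the best advantage is either $O(n)$ or exponential. Case (i) includes every channel whose Choi matrix has a positive partial transpose, because the outputs of its tensor powers satisfy $\rho\le I\otimes\rho_B$. Case (ii) is certified by one finite calculation, with no optimization over measurements.

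\subsection*{An advantage inside the sphere}

Let $\mathcal N_{\boldsymbol\lambda}$ be the qubit Pauli channel with eigenvalues $\boldsymbol\lambda=(\lambda_X,\lambda_Y,\lambda_Z)$. A Bell pair has $K=\kappa$, where $\kappa=(1+\lambda_X^2+\lambda_Y^2+\lambda_Z^2)/2$, so case (ii) holds everywhere outside the sphere. It also holds at some points inside.

\begin{theorem}\label{thm:inside}
With $O(n)$ memory qubits, there is an exponential advantage under each of the following kinds of independent noise.
\begin{enumerate}
\item[(a)] The Pauli channel with $\boldsymbol\lambda=(19,19,9)/29$, for which $\lambda_X^2+\lambda_Y^2+\lambda_Z^2=803/841<0.955$, and every Pauli channel sufficiently close to it.
\item[(b)] Every qubit relaxation channel with $\mathcal N(\ket0\bra0)=\mathrm{diag}(1-q,q)$, with $\mathcal N(\ket1\bra1)$ diagonal and with $\mathcal N(\ket0\bra1)=\zeta\ket0\bra1$, provided that $|\zeta|^4>q(1-q)$.
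\end{enumerate}
\end{theorem}

The channel in (a) applies $X$ or $Y$, each with probability $5/29$. It is antidegradable\cite{paddock} and so has no quantum capacity. The probe stores a five-qubit GHZ state and entangles the system weakly with its sign. That $K$ can exceed one inside the sphere was found by Newton\cite{loss}; we give an example that can be checked by hand. What is new is that the excess can be used. This is consistent with the bound $K_{\rm c}\le1$ for unmodified copies of Newton's probe, since our protocol first measures part of the system jointly across many copies. The growth rate obtained in (a) is small, but it shows that the sphere is not the threshold for general encodings.

Part (b) includes amplitude damping of any strength short of total, combined with any incomplete dephasing ($q=0$, $\zeta\ne0$). It is the counterpart, for unheralded decay and finite temperature, of the result for heralded loss\cite{loss}.

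\subsection*{Stabilizer codes under Markovian noise}

We call a Pauli channel Markovian if it applies $X$, $Y$ and $Z$ independently, each with its own probability of at most $1/2$. These are the channels generated by Pauli Lindbladians, together with their limits. They include depolarizing noise $(\eta,\eta,\eta)$ with $0\le\eta\le1$, dephasing, and independent bit and phase flips. A stabilizer probe is a pure state in which the system is maximally entangled with the logical qubits of an $[[m,k]]$ stabilizer code in the memory, $0\le k\le m$.

\begin{theorem}\label{thm:stab}
Let every memory qubit undergo the same Markovian Pauli channel. Then every stabilizer probe on $m$ memory qubits has
\begin{equation}\label{eq:stab}
K\le\max\{1,\kappa\}^m .
\end{equation}
If moreover $\lambda_X^2+\lambda_Y^2+\lambda_Z^2\le1$ and $0<\varepsilon\le1/6$, every protocol whose probes, given the record, are mixtures of stabilizer probes needs at least $2^n/(11\varepsilon^2)$ uses.
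\end{theorem}

The last statement covers all adaptive stabilizer circuits, since they only produce mixtures of pure stabilizer states. Outside the sphere, Bell pairs with random Clifford operations have an exponential advantage\cite{loss}. For stabilizer protocols under depolarizing noise the threshold is therefore exactly $\eta=1/\sqrt3$. Inequality~\eqref{eq:stab} was conjectured for all Pauli noise. Beyond unencoded memories, it had been proved for the five-qubit code and, under independent bit and phase flips, for CSS codes with at most two generators of each type\cite{loss}.

\section*{Discussion}

The R\'enyi-2 coherent information entered this problem as a convenient upper bound. Theorem~\ref{thm:main} shows that its maximum over probes is the value of the memory, and the proof explains why. A learner can discard rounds, so what matters is the dimension that the memory preserves in an accepted round multiplied by the probability of acceptance. Up to polynomial factors, $K_n$ is the largest such product. As with the quantum capacity\cite{dss}, one memory cell does not decide the threshold: for the channel of Theorem~\ref{thm:inside}(a), all probes on one qubit have $K\le1$\cite{source}.

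The results have three limitations. First, $\gamma(\mathcal N)$ involves a supremum over block lengths. We do not know whether non-stabilizer probes cross the sphere for depolarizing noise, nor whether equation~\eqref{eq:stab} holds for non-Markovian noise such as that of Theorem~\ref{thm:inside}(a). Second, we count channel uses only; the filter and the decoder need not be computationally efficient. Third, our converse hides an eigenvalue of size at most $1/2$. For identifying a hidden eigenvalue equal to one, the task of Chen \emph{et al.}, our upper bound matches their converse up to a factor $O(n^3)$, but we prove no matching converse for protocols that carry quantum data between uses.

\section*{Methods}

\subsection*{Notation and standard facts}
Let $d=2^n$. Pauli strings are multiplied up to phase, and $\chi_P(g)=\pm1$ according to whether $P$ and $g$ commute. A Pauli channel applies a random string $e$ and has $f_P=\E\chi_P(e)$. Identity tensor factors are often omitted. Since $\sum_gg\rho g=d\,I\otimes\rho_B$, where $g$ runs over the strings on $S$, every state satisfies
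\begin{equation}\label{eq:dom}
\rho\le d\,I\otimes\rho_B ,
\end{equation}
and hence $K(\rho)\le d$. A pure system gives $K=1$, and $K$ is multiplicative under tensor products. Expanding $\rho=d^{-1}\sum_PP\otimes\tau_P$ with $\tau_P=\tr_S(P\rho)$ gives the sum rule\cite{source}
\begin{equation}\label{eq:sumrule}
\sum_Px_P(\rho)=d\,K(\rho),\qquad x_P(\rho)=\tr\bigl[(\tau_P\,\rho_B^{-1/2})^2\bigr],\qquad x_I(\rho)=1 .
\end{equation}

We use that the relative entropy $D$, in nats, is jointly convex and does not increase under channels. We also use that $\tr[(\rho\,\omega^{-1/2})^2]$ is jointly convex, so that $K$ is convex, and that $D(\rho\|\omega)\le\ln\tr[(\rho\,\omega^{-1/2})^2]$ for states with $\rho$ supported within the support of $\omega$\cite{mueller,wwy}. Finally, the Clifford group acts transitively on non-identity Pauli strings and is a unitary 2-design\cite{dankert}.

\subsection*{Converse for all protocols}

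\begin{lemma}\label{lem:converse}
Consider a successful protocol with $N$ uses and $0<\varepsilon\le1/6$. Suppose that, when $\Lambda$ is completely depolarizing, every probe conditioned on the record has $K\le K_*$. Then $N\ge d/(11\varepsilon^2K_*)$.
\end{lemma}

\begin{proof}
Fix $P\ne I$. For $|s|\le1$ let
\[
\Lambda_s(X)=\bigl(\tr(X)\,I+s\tr(PX)\,P\bigr)/d ,
\]
the Pauli channel that applies $e$ with probability $(1+s\chi_P(e))/d^2$. Put $\theta=3\varepsilon\le1/2$ and $\theta'=\theta/(1-\theta)\le1$. Then
\begin{equation}\label{eq:mix}
\Lambda_0=\theta\Lambda_1+(1-\theta)\Lambda_{-\theta'},\qquad
\Lambda_\theta=\theta\Lambda_1+(1-\theta)\Lambda_0 .
\end{equation}
Let $\Delta_t$ be the relative entropy of the learner's whole state after $t$ uses of $\Lambda_0$ with respect to its state after $t$ uses of $\Lambda_\theta$, so that $\Delta_0=0$. Let $\rho$ and $\omega$ be the two states during use $t+1$, after $\mathcal M$ has acted and before the unknown channel acts. Write $B'$ for $B$ together with the record. By data processing, $D(\rho\|\omega)\le\Delta_t$. Joint convexity and equation~\eqref{eq:mix} give
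\[
\Delta_{t+1}\le\theta\,D(\Lambda_1\rho\|\Lambda_1\omega)+(1-\theta)\,D(\Lambda_{-\theta'}\rho\|\Lambda_0\omega).
\]
The first relative entropy is at most $\Delta_t$. In the second, $\Lambda_0\omega=(I/d)\otimes\omega_{B'}$, and $\Lambda_{-\theta'}\rho$ has marginal $\rho_{B'}$. Therefore
\[
D(\Lambda_{-\theta'}\rho\|\Lambda_0\omega)=D(\Lambda_{-\theta'}\rho\|\Lambda_0\rho)+D(\rho_{B'}\|\omega_{B'}),
\]
and the last term is again at most $\Delta_t$. Hence
\begin{equation}\label{eq:step}
\Delta_{t+1}\le\Delta_t+(1-\theta)\,D(\Lambda_{-\theta'}\rho\|\Lambda_0\rho).
\end{equation}

The increment involves only $\rho$, which does not depend on $P$. Its relative entropy is an average over the record $y$. For the conditional state $\rho^y$ we have $\Lambda_{-\theta'}\rho^y=(I\otimes\rho_B^y-\theta'P\otimes\tau_P^y)/d$, so
\[
D(\Lambda_{-\theta'}\rho^y\|\Lambda_0\rho^y)\le\ln\bigl(1+\theta'^2x_P(\rho^y)\bigr)\le\theta'^2x_P(\rho^y).
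\]
By equation~\eqref{eq:sumrule}, the mean of $x_P$ over $P\ne I$ is $(dK-1)/(d^2-1)$, which is at most $K/d$ because $K\le d$. Since $(1-\theta)\theta'^2\le18\varepsilon^2$, summing equation~\eqref{eq:step} gives $\E_P\Delta_N\le18N\varepsilon^2K_*/d$.

The event $\hat f_P<3\varepsilon/2$ has probability at least $0.9$ under $\Lambda_0$ and at most $0.1$ under $\Lambda_\theta$. Thus $\Delta_N\ge0.8\ln9>18/11$ for every $P\ne I$, and the claim follows.
\end{proof}

\subsection*{From dense coding to estimation}
Consider the following dense coding game. The learner prepares a probe, possibly at random. A uniformly random string $g$ acts on $S$ while $\mathcal M$ acts on $A$, and the learner measures $SB$. We call the preparation and the measurement a strategy, and write $x$ for all the classical data they produce. The collision probability of the strategy is
\[
C=\E_x\sum_g\Pr(g\,|\,x)^2 .
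\]
Preparing and measuring in the computational basis gives $C=1/d$, and $n$ Bell pairs under Pauli noise give $C=\kappa^n/d$. The number $dC$ is the quantity $K_{\rm c}$ of Chen \emph{et al.} for this strategy. The next lemma adapts their Clifford randomization\cite{loss} from identification to estimation.

\begin{lemma}\label{lem:estimate}
A strategy with $C\ge1/d$ yields a successful non-adaptive protocol with $O\bigl(n/(C\varepsilon^2)\bigr)$ uses.
\end{lemma}

\begin{proof}
Put $\mu_x(P)=\E[\chi_P(g)\,|\,x]$. By Parseval's identity,
\[
G:=\E_{P\ne I}\,\E_x\,\mu_x(P)^2=\frac{d^2C-1}{d^2-1}\ge\frac C2 .
\]
In each round draw a uniform Clifford operation $U$ and a uniform string $h$. Run the strategy, applying $U^\dagger$, $\Lambda$, $U$ and $h$ to the system in this order. If $\Lambda$ applies $e$, the net operation is $g=h\,UeU^\dagger$. It is uniform, and the pair $(g,x)$ is independent of $(e,U)$.

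For $P\ne I$ let $P'=UPU^\dagger$ and $Y_P=\chi_{P'}(h)\,\mu_x(P')$. Since $\chi_{P'}(h)=\chi_{P'}(g)\chi_P(e)$ and $P'$ is a uniform non-identity string, $\E Y_P=f_PG$ and $\E Y_P^2=G$. By Chebyshev's inequality, the mean of $Y_P/G$ over $\lceil4/(G\varepsilon^2)\rceil$ rounds is within $\varepsilon$ of $f_P$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(10d^2)\rceil$ such means fails with probability at most $1/(10d^2)$. The same rounds serve all $P$, and a union bound completes the proof.
\end{proof}

\subsection*{From a binary test to dense coding}

\begin{lemma}\label{lem:code}
Let $\rho=(\mathrm{id}\otimes\mathcal M)(\sigma)$ and let $Q$ be a projector on $SB$. Put $w=\tr(Q\rho)$ and $v=\tr[Q(I\otimes\rho_B)]$, and suppose that $w>0$. Then there is a strategy with
\begin{equation}
dC\ge\frac{w^2}{512\,v}.
\end{equation}
\end{lemma}

\begin{proof}
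If $w<v$, the computational basis strategy suffices. Otherwise $1\le w/v\le d$ by equation~\eqref{eq:dom}, and we choose $L=2^j\le d$ with $w/(2v)<L\le w/v$.

\emph{Preparation.} Prepare $\sigma$, apply a uniform Clifford operation $U$ to $S$, and measure the last $n-j$ qubits of $S$ in the computational basis, with outcome $y$. Define
\[
J=U^\dagger(I\otimes\ket y),\qquad \Pi=\frac dL\,JJ^\dagger,\qquad \rho_J=\frac dL\,J^\dagger\rho J,\qquad Q_J=\frac dL\,J^\dagger QJ,
\]
where $J$ is an isometry from the first $j$ qubits into $S$. Let $\E$ denote the uniform average over $(U,y)$. Operations on $S$ commute with $\mathcal M$. Hence an effect $M$ on the first $j$ qubits and $B$, which may depend on $(U,y)$, has overall probability $\E\tr(M\rho_J)$ if no string is applied.

\emph{Moments.} The 2-design property gives $\E\Pi=I$ and $\E[\Pi\otimes\Pi]=\alpha I+\beta\,\mathrm{SWAP}$. From $\tr\Pi=d$ and $\tr\Pi^2=d^2/L$,
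\[
\beta=\frac{d(d-L)}{L(d^2-1)}\in[0,1/L],\qquad \alpha=1-\frac\beta d\in[0,1].
\]
Let $T=L\tr_S(\Pi Q)$, a positive operator on $B$. Then $\E[\Pi\otimes T]=L\alpha\,I\otimes\tr_SQ+L\beta\,Q$, so
\begin{equation}\label{eq:moment}
\E\tr\bigl[(\Pi\otimes T)\rho\bigr]\le Lv+w\le2w .
\end{equation}

\emph{Measurement.} Write $g=g_1\otimes g_2$, with $g_1$ on the first $j$ qubits. Measuring the other qubits again leaves $d/L$ equally likely values of $g_2$. Thus $dC=LC_1$, where $C_1$ is the collision probability for $g_1$. Let $\Gamma$ be the spectral projector of $T$ for the interval $[0,8]$. For each $j$-qubit string $a$ put
\[
M_a=\tfrac18\,\Gamma\,aQ_Ja\,\Gamma .
\]
Since $\sum_aaQ_Ja=I\otimes T$, these effects sum to $I\otimes\Gamma T/8\le I$. We complete them to a measurement with one rejecting outcome. By equation~\eqref{eq:moment}, the probability of acceptance is
\[
p_{\rm acc}=\tfrac18\,\E\tr\bigl[(\Pi\otimes\Gamma T)\rho\bigr]\le w/4 .
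\]

\emph{Success.} Put $R=\E[\Pi\otimes\Gamma]$. By convexity of the squared Hilbert--Schmidt norm, the probability of the outcome $a=g_1$ is
\[
p_{\rm ok}=\tfrac18\,\E\tr\bigl[\Gamma Q_J\Gamma\rho_J\bigr]=\tfrac18\,\E\bigl\|Q(\Pi\otimes\Gamma)\rho^{1/2}\bigr\|_2^2\ge\tfrac18\bigl\|QR\rho^{1/2}\bigr\|_2^2 .
\]
We have $0\le R\le I$ and $I-R=\E[\Pi\otimes(I-\Gamma)]\le\E[\Pi\otimes T]/8$. Hence
\[
\bigl\|(I-R)\rho^{1/2}\bigr\|_2^2\le\tr[(I-R)\rho]\le w/4 .
\]
As $\|Q\rho^{1/2}\|_2=\sqrt w$, the triangle inequality gives $\|QR\rho^{1/2}\|_2\ge\sqrt w/2$, and so $p_{\rm ok}\ge w/32$. By the Cauchy--Schwarz inequality,
\[
C_1\ge\E_x\bigl[\mathbf 1_{\rm acc}\Pr(g_1=a\,|\,x)^2\bigr]\ge\frac{p_{\rm ok}^2}{p_{\rm acc}}\ge\frac w{256}.
\]
Therefore $dC\ge Lw/256\ge w^2/(512v)$.
\end{proof}

\subsection*{From the R\'enyi-2 entropy to a binary test}
Sandwiched R\'enyi quantities are usually related to tests by pinching\cite{mosonyi}, at a cost that depends on the spectrum of $\rho_B$. The following bound depends only on the size of the system.

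\begin{lemma}\label{lem:test}
For a state $\rho$ of $SB$, let $K_{\rm test}$ be the supremum of $(\tr Q\rho)^2/\tr[Q(I\otimes\rho_B)]$ over projectors $Q$ with $\tr Q\rho>0$. Then
\begin{equation}
K(\rho)\le4\ln(2d)\,\bigl(1+K_{\rm test}\ln d\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $K=K(\rho)\ge1$ and restrict $B$ to the support of $\rho_B=\sum_iq_i\ket i\bra i$. Write $\rho=\sum_{i,j}\rho_{ij}\otimes\ket i\bra j$ and $a_{ij}=\tr(\rho_{ij}\rho_{ji})\ge0$. With $\Psi_i=(I\otimes\bra i)\rho^{1/2}$ we have $a_{ij}=\tr(\Psi_i^\dagger\Psi_i\Psi_j^\dagger\Psi_j)$, so the symmetric matrix $(a_{ij})$ is positive semidefinite. We compare
\[
K=\sum_{i,j}\frac{a_{ij}}{\sqrt{q_iq_j}}\qquad\text{with}\qquad K'=\sum_{i,j}\frac{2a_{ij}}{q_i+q_j}.
\]

Draw $(i,j)$ with probability $a_{ij}/(K\sqrt{q_iq_j})$ and put $\xi=\ln(q_i/q_j)$. This random variable is symmetric, and $K'=K\,\E\sech(\xi/2)$. Equation~\eqref{eq:dom} implies $\rho^{1/2}\rho_B^{-1}\rho^{1/2}\le d\,I$, so
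\[
\E e^{\xi/2}=K^{-1}\tr(\rho\,\rho_B^{-1}\rho)\le d .
\]
Hence $\E e^{|\xi|/2}\le2d$, and Jensen's inequality gives $\E|\xi|\le b:=2\ln(2d)$. The characteristic function
\[
\varphi(s)=\E\cos(s\xi)=K^{-1}\sum_{i,j}a_{ij}\,q_i^{-1/2+\mathrm is}\,q_j^{-1/2-\mathrm is}
\]
is therefore at least $1-b|s|$. It is also non-negative everywhere, because $(a_{ij})$ is positive semidefinite. Using $\sech(\xi/2)=\int_{\mathbb R}\cos(s\xi)\sech(\pi s)\,\mathrm ds$, we obtain
\begin{equation}\label{eq:sld}
\frac{K'}K=\int_{\mathbb R}\varphi(s)\sech(\pi s)\,\mathrm ds\ge\frac{\sech(\pi/b)}b\ge\frac1{2b}.
\end{equation}
The last step holds because $b\ge2\ln4$ gives $\cosh(\pi/b)<2$.

Now let $X=\sum_{i,j}2(q_i+q_j)^{-1}\rho_{ij}\otimes\ket i\bra j$. This operator is Hermitian and satisfies $\tr(X\rho)=\tr[X^2(I\otimes\rho_B)]=K'$. Take an eigenbasis $\ket z$ of $X$, with eigenvalues $X_z$, and put $p_z=\bra z\rho\ket z$ and $r_z=\bra zI\otimes\rho_B\ket z>0$. Since $p_z\le dr_z$, the Cauchy--Schwarz inequality gives
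\[
K'=\frac{(\sum_zX_zp_z)^2}{\sum_zX_z^2r_z}\le\sum_z\frac{p_z^2}{r_z}=\int_0^dw(t)\,\mathrm dt,\qquad w(t)=\sum_{z:\,p_z>tr_z}p_z .
\]
The projector $Q$ onto the vectors with $p_z>tr_z$ has $\tr Q\rho=w(t)$ and $\tr[Q(I\otimes\rho_B)]\le w(t)/t$. Thus $w(t)\le\min\{1,K_{\rm test}/t\}$ and $K'\le1+K_{\rm test}\ln d$. Together with equation~\eqref{eq:sld}, this proves the lemma.
\end{proof}

\subsection*{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}}
The lower bound in equation~\eqref{eq:main} is Lemma~\ref{lem:converse} with $K_*=K_n(\mathcal M)$. Let $C_*\ge1/d$ be the supremum of $C$ over all strategies. Lemmas~\ref{lem:code} and~\ref{lem:test}, applied to every probe, give
\[
K_n(\mathcal M)\le4\ln(2d)\,(1+512\ln d)\,dC_*=O(n^2)\,dC_* .
\]
Lemma~\ref{lem:estimate}, applied to a strategy with $C\ge\max\{1/d,C_*/2\}$, gives the upper bound.

For the corollary, $K_n(\mathcal N^{\otimes m})\le2^{\gamma n}$ by definition. This gives the lower bound in equation~\eqref{eq:exponent} and case (i). Conversely, take a probe with $n_0$ system qubits, $m_0$ cells and value $K_0$. Use $\lfloor n/n_0\rfloor$ copies of it and put the remaining system qubits in a pure state. This gives $K=K_0^{\lfloor n/n_0\rfloor}$ with at most $m_0n/n_0$ cells. If $K_0>1$, Theorem~\ref{thm:main} gives case (ii). Letting $n_0^{-1}\log_2K_0$ approach $\gamma$ gives the upper bound in equation~\eqref{eq:exponent}.\qed

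\subsection*{Weakly entangled probes: proof of Theorem~\ref{thm:inside}}
By Corollary~\ref{cor:threshold} it suffices to find one probe with $K>1$. We perturb a pure memory state, as in the singularity method for the von Neumann coherent information\cite{siddhu}. For orthonormal memory states $\psi_0,\psi_1$ take
\[
\sqrt{1-\delta}\,\ket0\ket{\psi_0}+\sqrt\delta\,\ket1\ket{\psi_1}.
\]
Let $\omega_{ij}=\mathcal M(\ket{\psi_i}\bra{\psi_j})$, so that $\rho_B=(1-\delta)\omega_{00}+\delta\omega_{11}$, and let $Y=\rho_B^{-1/2}$. Expanding equation~\eqref{eq:K} and subtracting $\tr[(\rho_BY)^2]=1$ gives
\begin{equation}\label{eq:twolevel}
K-1=2\delta(1-\delta)\bigl[\tr(\omega_{01}Y\omega_{10}Y)-\tr(\omega_{00}Y\omega_{11}Y)\bigr].
\end{equation}
Since $(1-\delta)\omega_{00}\le\rho_B$, the second trace is at most $1/(1-\delta)$. Hence $K>1$ for small $\delta>0$ whenever
\[
F:=\lim_{\delta\to0}\tr(\omega_{01}Y\omega_{10}Y)>1 .
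\]

\emph{Part (a).} Let the noise apply $X$ or $Y$, each with probability $p/2$, so that $\boldsymbol\lambda=(1-p,1-p,1-2p)$. It flips a basis state with probability $p$ and multiplies $\ket0\bra1$ by $1-p$. Take $\ket{\psi_{0,1}}=(\ket{0^m}\pm\ket{1^m})/\sqrt2$ and put $r=(1-p)/p$. The operators $\omega_{ij}$ are block diagonal, with one block for each pair of complementary bit strings. We list the blocks in units of $p^m=(1+r)^{-m}$.

On the span of $\ket{0^m}$ and $\ket{1^m}$, in the basis $\psi_0,\psi_1$,
\[
\omega_{00}=\begin{pmatrix}r^m+\frac12&0\\0&\frac12\end{pmatrix},\qquad
\omega_{01}=\begin{pmatrix}0&r^m-\frac12\\-\frac12&0\end{pmatrix}.
\]
On the span of a string of weight $0<j<m$ and its complement, in the computational basis,
\[
\omega_{00}=\tfrac12(r^{m-j}+r^j)\,I,\qquad \omega_{01}=\tfrac12(r^{m-j}-r^j)\,Z .
\]
In particular $\omega_{00}$ is invertible, so $Y\to\omega_{00}^{-1/2}$ and
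\begin{equation}
F=\frac1{(1+r)^m}\left[\frac{r^{2m}+(r^m-1)^2}{\sqrt{2r^m+1}}+\frac12\sum_{j=1}^{m-1}\binom mj\frac{(r^{m-j}-r^j)^2}{r^{m-j}+r^j}\right].
\end{equation}
Now take $m=5$ and $p=10/29$, so that $r=1.9$ and $r^5=24.76099$. The first term in the bracket exceeds $1177/7.11>165$. The terms $j=1,4$ sum to $9.5\cdot5.859^2/7.859>41$, and the terms $j=2,3$ sum to $36.1\cdot0.81/2.9>10$. Since $2.9^5<206$, we get $F>216/206>1$. Fix $\delta$ with $K>1$. As $\rho_B$ is invertible, $K$ is continuous in $\boldsymbol\lambda$ at this point, and the same probe works for all nearby channels.

\emph{Part (b).} Take $\ket{\psi_0}=\ket0$ and $\ket{\psi_1}=\ket1$. Then $\rho_B$ is diagonal, and it is invertible for $0<\delta<1$ because $\zeta\ne0$. The first trace in equation~\eqref{eq:twolevel} equals $|\zeta|^2/\sqrt{\det\rho_B}$. Thus $F=|\zeta|^2/\sqrt{q(1-q)}>1$, with $F=\infty$ if the denominator vanishes.\qed

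\subsection*{Stabilizer probes: proof of Theorem~\ref{thm:stab}}
Identify the Pauli strings on the memory with $V=\mathbb F_2^{2m}$. Let $\mathcal S\subseteq\mathcal S^\perp$ be the stabilizer group, of dimension $m-k$, and its symplectic complement. Suppose that the error has distribution $\nu$. The output is then a direct sum over syndromes, which are cosets of $\mathcal S^\perp$. Each summand is a mixture of orthogonal maximally entangled states of rank $2^k$, labelled by cosets of $\mathcal S$. Hence\cite{source} $K=\Phi(\nu)$, where
\begin{equation}
\Phi(\nu)=2^k\sum_{E\in V/\mathcal S}\frac{\nu(E)^2}{\nu(E+\mathcal S^\perp)}
\end{equation}
and $0/0=0$. This function is continuous, because $\nu(E)\le\nu(E+\mathcal S^\perp)$.

\emph{Replacing flips by erasures.} The first step is the classical comparison of a binary symmetric channel with an erasure channel\cite{pw}. For $u\in V$ let $\nu^u$ be the translate of $\nu$ by $u$. For $0\le a\le1$ put $\nu_a=\frac{1+a}2\nu+\frac{1-a}2\nu^u$. We claim that
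\begin{equation}\label{eq:bec}
\Phi(\nu_a)\le a^2\Phi(\nu_1)+(1-a^2)\Phi(\nu_0).
\end{equation}
By continuity we may take $\nu$ strictly positive. For a coset $E$ write $\nu_a(E)=s+as'$ and $\nu_a(E+\mathcal S^\perp)=t+at'$, where $|t'|<t$. For the coset $E+u$ the signs of $s'$ and $t'$ are reversed. The mean of the two corresponding terms is
\[
\frac12\left[\frac{(s+as')^2}{t+at'}+\frac{(s-as')^2}{t-at'}\right]=\frac{s^2}t+\frac{a^2(ts'-st')^2}{t\,(t^2-a^2t'^2)} .
\]
The last term is at most $a^2$ times its value at $a=1$. Summing over $E$ proves equation~\eqref{eq:bec}.

A Markovian channel applies each letter $\ell\in\{X,Y,Z\}$ with probability $(1-a_\ell)/2$, where $0\le a_\ell\le1$. Then $\lambda_X=a_Ya_Z$, and cyclically. Apply equation~\eqref{eq:bec} to each of the $3m$ flips in turn. Each flip is removed with probability $a_\ell^2$ and is otherwise made uniformly random. We obtain
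\begin{equation}
K\le\E\,\Phi(H),\qquad H=H_1\oplus\dots\oplus H_m .
\end{equation}
Here $\Phi(H)$ is the value of $\Phi$ for the uniform distribution on the subspace $H$, and $H_j$ is spanned by the randomized letters at qubit $j$. The $H_j$ are independent. Each equals $0$, the line $\langle\ell\rangle$ or the whole plane $\mathbb F_2^2$ with respective probabilities
\[
\pi_0=\lambda_X\lambda_Y\lambda_Z,\qquad \pi_\ell=\lambda_\ell^2-\pi_0,\qquad \pi_*=2(\pi_0+1-\kappa).
\]

\emph{Replacing erasures by measurements.} The second step treats one qubit at a time and is related to the recursion that Chen \emph{et al.} use for heralded loss\cite{loss}. Counting cosets gives
\[
\Phi(H)=2^k\,\frac{|H\cap\mathcal S|}{|H\cap\mathcal S^\perp|}=\frac{2^k}{|\mathcal L(H)|},
\]
where $\mathcal L(H)$ is the image of $H\cap\mathcal S^\perp$ in $\mathcal S^\perp/\mathcal S$. Enlarging $H$ by one dimension therefore leaves $\Phi$ unchanged or halves it.

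Fix a qubit $j$ and the sum $H'$ of the subspaces at the other qubits. Let $\phi_0$, $\phi_\ell$ and $\phi_*$ be the values of $\Phi$ for $H_j=0$, $\langle\ell\rangle$ and $\mathbb F_2^2$, and put $\bar\phi=(\phi_X+\phi_Y+\phi_Z)/3$. We claim that
\begin{equation}\label{eq:three}
\phi_*\le\bar\phi,\qquad \phi_0\le2\bar\phi,\qquad \phi_0+2\phi_*\le3\bar\phi .
\end{equation}
The first two follow from the halving property. For the third, if $\phi_*=\phi_0/4$, then every $\phi_\ell$ equals $\phi_0/2$ and equality holds. Otherwise $\mathcal L(H')$ has index at most two in $\mathcal L(H'\oplus\mathbb F_2^2)$, and it suffices to find one letter with $\phi_\ell=\phi_0$. Suppose that $X$ and $Y$ both fail. Then there are $h,h'\in H'$ such that $X_j+h$ and $Y_j+h'$ lie in $\mathcal S^\perp$ and have classes outside $\mathcal L(H')$. Because the index is two, their sum $Z_j+h+h'$ has its class in $\mathcal L(H')$. This vector and $H'\cap\mathcal S^\perp$ span $(H'\oplus\langle Z\rangle)\cap\mathcal S^\perp$, so $\phi_Z=\phi_0$. This proves equation~\eqref{eq:three}.

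Now write
\[
\pi_0\phi_0+\pi_*\phi_*=\begin{cases}\pi_0(\phi_0+2\phi_*)+2(1-\kappa)\phi_*,&\kappa\le1,\\[2pt]\frac12\pi_*(\phi_0+2\phi_*)+(\kappa-1)\phi_0,&\kappa\ge1.\end{cases}
\]
In both cases equation~\eqref{eq:three} bounds this by $(\pi_0+\pi_*+\max\{0,\kappa-1\})\,\bar\phi$. The average of $\Phi$ over $H_j$ is thus at most $\max\{1,\kappa\}$ times its average under a probability distribution on the three lines, and this distribution does not depend on $H'$. Doing this at every qubit, at a total cost of $\max\{1,\kappa\}^m$, leaves only subspaces in which each $H_j$ is a line. For these $H=H^\perp$, so
\[
|H\cap\mathcal S^\perp|=\frac{4^m}{|H+\mathcal S|}=2^k\,|H\cap\mathcal S|
\]
and $\Phi(H)=1$. This proves equation~\eqref{eq:stab}. The bound on the number of uses follows from the convexity of $K$ and Lemma~\ref{lem:converse} with $K_*=1$.\qed

\end{document}
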